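# A Short Proof That Separate Coding Is Asymptotically Optimal for Near-Lossless Broadcast of Correlated Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two unit-variance Gaussian sources with correlation $0\le\rho<1$ are sent over a two-user Gaussian broadcast channel, one to each receiver, with fixed noise levels and a fixed bandwidth ratio. Gao and Tuncel showed that separate source and channel coding is asymptotically optimal in power when one distortion tends to zero and the other is at most $1-\rho^2$. Their proof goes through the rate-distortion region of successive coding. We give a short proof in which the source code is a chain of at most three ordinary quantizers. The convergence is uniform in the second distortion, including the endpoint $1-\rho^2$.

## I. Introduction

A transmitter observes two correlated Gaussian sources and broadcasts to two receivers, each of which wants one of them. For matched bandwidths, uncoded transmission is optimal at low signal-to-noise ratio [1], and the hybrid scheme of [2] completes the power-distortion tradeoff. Hybrid schemes for mismatched bandwidths were studied in [3], and vector sources in [4].

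Separate coding sends a common message to both receivers and a refinement message to the stronger one. Simple source codes of this kind appear in [2] and [5], and the optimal one, successive coding, was found in [6]. Gao and Tuncel [7, Theorem 1] used it to show that the ratio of separate-coding power to optimal power tends to one when either distortion vanishes and the other is at most $1-\rho^2$. They reparametrize the region of [6], which is specified by a root of a cubic, and evaluate it at two points. A journal version appeared as [8]. Its text was not available to us, so all comparisons refer to [7].

In this paper we prove that theorem without successive coding. The idea is to *quantize first the source that must be recovered almost losslessly, whichever receiver wants it*. If the weak receiver wants it, this is the known scheme of [2]. If the strong receiver wants it, we swap the sources, put both descriptions in the common message, and refine once more. This second code is what replaces [6]. The other ingredients are classical: residuals are quantized as if they were Gaussian [9], [10], and the converse is the argument of Bergmans [11] as adapted in [5]. We include the proofs of both.

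Section II sets up the problem. Section III proves the theorem, and then recovers the power-ratio bound of [7] with the same tools. Section IV makes comparisons with earlier work.

## II. Preliminaries

The pairs $(S_1,S_2)$ are i.i.d. zero-mean Gaussian, with unit variances and correlation $\rho\in[0,1)$. The encoder maps $k$ pairs to an input $U^n$ of average power at most $P$. Receiver $i$ observes $V_i^n=U^n+W_i^n$ and estimates $S_i^k$ with mean squared error at most $D_i$. The noise $W_i^n$ is i.i.d. $\mathcal N(0,N_i)$ and independent of the sources, with $N_1\ge N_2>0$.

Let $P_{\rm opt}$ be the infimum of the powers at which $(D_1,D_2)$ can be approached with $n/k\to\kappa>0$. Let $P_{\rm sep}\ge P_{\rm opt}$ be the same infimum over separate codes. Logarithms are binary, and we write
$$a=1/\kappa,\qquad \gamma=1-\rho^2,\qquad \Phi(x,y)=(N_1-N_2)\,x^a+N_2\,y^a .$$
The case $\rho=1$ is omitted because no positive distortion is then at most $\gamma$.

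For $0<D_1,D_2\le\gamma$, the outer bound used in [7], which comes from [3] and [5], is the power $P_{\rm ob}$ defined by
$$P_{\rm ob}+N_1=\Phi\Big(\frac1{D_1},\frac{\gamma}{D_1D_2}\Big).\tag{1}$$

Besides elementary properties of entropy, we use three textbook results.

- **Source coding theorem** [9]. Let $X\in\mathbb R^m$ have finite second moment. Suppose some $Y$ satisfies $E\|X-Y\|^2<mD$ and $I(X;Y)<mR$. Then long blocks of i.i.d. copies of $X$ can be quantized at $R$ bits per sample with distortion at most $D$.

- **Superposition coding** [12]. Let $0\le Q\le P$. A common message can be sent reliably to both receivers, and a refinement message to receiver 2, at any rates per source sample below
$$\frac\kappa2\log\frac{P+N_1}{Q+N_1}\quad\text{and}\quad\frac\kappa2\log\frac{Q+N_2}{N_2},\tag{2}$$
respectively.

- **Conditional entropy power inequality** [11], [12]. If $W\sim\mathcal N(0,NI_n)$ is independent of $(Y,T)$ and $h(Y|T)$ is finite, then
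$$2^{2h(Y+W|T)/n}\ge 2^{2h(Y|T)/n}+2\pi eN.$$

## III. Main Results

We say that a description has *cost* $x$ if every rate above $\frac12\log x$ suffices for it. Costs of successive descriptions multiply.

**Lemma 1.** *A sequence of i.i.d. blocks with mean square at most $A$ per sample can be quantized to any distortion $D\in(0,A]$ at cost $A/D$.*

The proof is in Appendix A. We call this operation quantizing *from $A$ to $D$*. A quantizer acts block by block, so its residuals again consist of i.i.d. blocks, and the lemma can be applied repeatedly.

Correlation is exploited as follows. Let $\tilde S_i$ be a quantized version of $S_i$ alone, with distortion at most $t$, and let $j\ne i$. Then
$$S_j-\rho\tilde S_i=(S_j-\rho S_i)+\rho(S_i-\tilde S_i)\quad\text{has mean square at most }\gamma+\rho^2t,\tag{3}$$
because $S_j-\rho S_i$ has mean zero and variance $\gamma$, and is independent of the sequence $S_i$.

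**Lemma 2.** *Suppose a source code attains $(D_1,D_2)$, its common message has cost $x\geq1$, and its two messages together have cost $y\ge x$. Then $P_{\rm sep}+N_1\le\Phi(x,y)$.*

*Proof.* Choose $Q$ and $P$ by
$$Q+N_2=N_2(y/x)^a,\qquad P+N_1=x^a(Q+N_1)=\Phi(x,y).$$
The rates in (2) are then $\frac12\log x$ and $\frac12\log(y/x)$, so any larger $P$ suffices, with a slightly larger $Q$. A fixed source code has finitely many reproduction values. By Cauchy–Schwarz, a channel error probability $\epsilon\to0$ therefore adds only $O(\sqrt\epsilon)$ to the distortions. ∎

**Lemma 3.** *For $0<D_1,D_2\le\gamma$, we have $P_{\rm opt}\ge P_{\rm ob}$.*

*Proof.* By continuity of (1), it suffices to consider a code with $n/k=\kappa$ and distortions at most $D_1,D_2$. Put $g_i=2^{2h(V_i^n|S_1^k)/n}/(2\pi e)$. Then
$$\frac k2\log\frac1{D_1}\le I(S_1^k;V_1^n)\le\frac n2\log\frac{P+N_1}{g_1},$$
$$\frac k2\log\frac\gamma{D_2}\le I(S_2^k;V_2^n|S_1^k)=\frac n2\log\frac{g_2}{N_2}.$$
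The left sides use $h(S_i^k|V_i^n)\le\frac k2\log 2\pi eD_i$ and $h(S_2^k|S_1^k)=\frac k2\log2\pi e\gamma$. The right sides use $h(V_1^n)\le\frac n2\log2\pi e(P+N_1)$ and $h(V_2^n|S_1^k,S_2^k)=h(W_2^n)$.

Jointly with $S_1^k$, the output $V_1^n$ is distributed as $V_2^n$ plus independent Gaussian noise of variance $N_1-N_2$. The entropy power inequality gives $g_1\ge N_1-N_2+g_2$. Hence
$$P+N_1\ge D_1^{-a}g_1\ge D_1^{-a}\big[N_1-N_2+N_2(\gamma/D_2)^a\big]=P_{\rm ob}+N_1.\qquad∎$$

We can now prove [7, Theorem 1].

**Theorem 1.** *Fix $\rho\in[0,1)$, $\kappa>0$ and $N_1\ge N_2>0$. Then $P_{\rm sep}/P_{\rm ob}\to1$, and hence $P_{\rm sep}/P_{\rm opt}\to1$, in each of the following limits:*

1. *$D_1\to0$, uniformly over $0<D_2\le1-\rho^2$;*
2. *$D_2\to0$, uniformly over $0<D_1\le1-\rho^2$.*

*Proof.* Let $D_1,D_2\le\gamma$. By Lemma 3, $P_{\rm ob}\le P_{\rm opt}\le P_{\rm sep}$. By (1),
$$P_{\rm ob}+N_1\ge N_2\Big(\frac{\gamma}{D_1D_2}\Big)^a\ge N_2\min(D_1,D_2)^{-a},\tag{4}$$
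which tends to infinity in both limits. It is therefore enough to bound
$$r=\frac{P_{\rm sep}+N_1}{P_{\rm ob}+N_1}$$
above by a quantity that tends to one.

*Case 1.* Use two quantizers, the second justified by (3).

- Common: quantize $S_1$ from $1$ to $D_1$, obtaining $\tilde S_1$.
- Refinement: quantize $S_2-\rho\tilde S_1$ from $\gamma+\rho^2D_1$ to $D_2$.

Receiver 1 outputs $\tilde S_1$, and receiver 2 adds $\rho\tilde S_1$ to the quantized residual. Lemma 2 gives
$$P_{\rm sep}+N_1\le\Phi\Big(\frac1{D_1},\frac{\gamma+\rho^2D_1}{D_1D_2}\Big).\tag{5}$$
Comparing with (1), we get $r\le(1+\rho^2D_1/\gamma)^a\to1$.

*Case 2.* Put $t=\sqrt{D_2}$ and use three quantizers, the second again justified by (3).

- Common: quantize $S_2$ from $1$ to $t$, obtaining $\tilde S_2$.
- Common: quantize $S_1-\rho\tilde S_2$ from $\gamma+\rho^2t$ to $D_1$.
- Refinement: quantize $S_2-\tilde S_2$ from $t$ to $t^2=D_2$.

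Receiver 1 adds $\rho\tilde S_2$ to the first quantized residual, and receiver 2 adds $\tilde S_2$ to the second. The total cost is $y=(\gamma+\rho^2t)/(D_1D_2)$, and the common cost is $ty$. Lemma 2 and (4) give
$$r\le\frac{\Phi(ty,y)}{N_2\big(\gamma/(D_1D_2)\big)^a}=\Big(1+\frac{\rho^2t}{\gamma}\Big)^a\Big(1+\frac{N_1-N_2}{N_2}\,t^a\Big)\to1 .$$

In each case the bound on $r$ does not involve the other distortion. ∎

*Remark 1.* For the conclusion $P_{\rm sep}/P_{\rm opt}\to1$, the other distortion may range over all of $(0,1]$. If it exceeds $\gamma$, use the code designed for $\gamma$. When $D_i\to0$ and the other distortion equals $\gamma$, (1) gives $P_{\rm ob}=N_iD_i^{-a}+O(1)$. Serving receiver $i$ alone already requires power $N_i(D_i^{-a}-1)$.

The same lemmas yield the second result of [7], which Theorem 1 does not need. The first bound below follows the calculation in [7]. For the second, we realize with two quantizers a rate pair suggested in [7], where the proof is omitted.

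**Theorem 2.** *Let $0<\rho<1$, $0<D_1,D_2\le1$ and $(1-D_1)(1-D_2)\ge\rho^2$. With $c=(1+\rho)^2/(1+2\rho)$,*
$$\frac{P_{\rm sep}}{P_{\rm ob}}\le\min\left\{1+\frac{(1+\rho)^a\big[(1+\rho^2)^a-1\big]}{(1+\rho)^a-(1-\rho)^a},\;\;c^a+\frac{c^a-1}{\gamma^{-a}-1}\right\}.$$

*Proof.* The hypothesis implies $D_1,D_2\le\gamma$. By Cauchy–Schwarz, it also implies
$$\sqrt{D_1D_2}\le1-\sqrt{(1-D_1)(1-D_2)}\le1-\rho.$$
From (1) we have $P_{\rm ob}\ge N_2[(\gamma/(D_1D_2))^a-1]$. Together with (5), this gives
$$\frac{P_{\rm sep}}{P_{\rm ob}}-1\le\frac{(\gamma+\rho^2D_1)^a-\gamma^a}{\gamma^a-(D_1D_2)^a}\le\frac{\gamma^a[(1+\rho^2)^a-1]}{\gamma^a-(1-\rho)^{2a}},$$
which is the first bound.

For the second, put $b_1=\sqrt{1-D_1}\ge\rho$ and $b_2=\rho$. Let $X$ be the linear combination of $S_1,S_2$ with $E[XS_i]=b_i$. Its variance is $q=(b_1^2-2\rho^2b_1+\rho^2)/\gamma>0$, and
$$1-q=\frac{D_1}{\gamma}\Big(1-\frac{2\rho^2}{1+b_1}\Big)\ge\frac{D_1}{\gamma}\Big(1-\frac{2\rho^2}{1+\rho}\Big)=\frac{D_1}{c}.$$
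For the common message, quantize $X$ from $q$ to $q(1-q)$, obtaining $\tilde X$ at cost $1/(1-q)\le c/D_1$. Since $S_i-(b_i/q)X$ is independent of $X$, the estimate $(b_i/q)\tilde X$ of $S_i$ has distortion at most
$$1-\frac{b_i^2}{q}+\frac{b_i^2(1-q)}{q}=1-b_i^2.$$
This equals $D_1$ for $i=1$ and $\gamma$ for $i=2$. For the refinement, quantize the residual of $S_2$ from $\gamma$ to $D_2$. Lemma 2 gives $P_{\rm sep}+N_1\le c^a(P_{\rm ob}+N_1)$. The second bound follows because $P_{\rm ob}\ge N_1(\gamma^{-a}-1)$ by (1). ∎

## IV. Performance Comparison

### A. Separation-based schemes

The code in Case 1 is the separation scheme of [2], called Scheme C in [7]. Its power $P_C$ is the right side of (5) minus $N_1$. For fixed $D_1\le\gamma$ and $D_2\to0$, Theorem 1 gives
$$P_C/P_{\rm sep}\to(1+\rho^2D_1/\gamma)^a.$$
At $D_1=\gamma$ this is $(1+\rho^2)^a$, which recovers [7, Theorem 3]. The loss comes from predicting $S_2$ from a coarse version of $S_1$, and Case 2 removes it by reversing the order.

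For Case 2, [7] instead takes from the successive coding region a point with common cost
$$\frac{\gamma}{D_1\big(1-\rho^2/(1-D_1)\big)}.$$
That argument needs the achievability part of [6], and a check that the point lies in the admissible parameter range. The check is the condition $(1-D_1)(1-D_2)\ge\rho^2$. For $\rho>0$ and $D_1=\gamma$, it fails at every $D_2>0$, and the displayed cost is infinite. The argument printed in [7] thus covers each fixed $D_1<\gamma$, but not the endpoint.

Our proof of Theorem 1 quantizes one sequence at a time and multiplies the costs. It has no joint test channel for the pair, no cubic and no optimization, and the endpoint needs no separate treatment.

### B. Hybrid digital/analog schemes

Lemma 3 applies to all codes. In the limits of Theorem 1, no hybrid scheme can therefore save more than a vanishing fraction of the power used by the two codes above. This is only an asymptotic statement: at fixed positive distortions, separation is suboptimal in general [2].

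## V. Conclusion

For $\rho<1$, fixed noise levels and a fixed bandwidth ratio, separate coding is asymptotically optimal in power when either source is to be recovered almost losslessly. The optimal source code is not needed to see this. It suffices to quantize that source first, then the prediction residual of the other source, and, in one case, to refine once more.

## Appendix A: Proof of Lemma 1

Let $X\in\mathbb R^m$ be one block, and take $0<d<D$. Put $\theta=1-d/A$ and $Y=\theta X+Z$, where $Z\sim\mathcal N(0,\theta d\,I_m)$ is independent of $X$. Then
$$\frac1mE\|X-Y\|^2\le(1-\theta)^2A+\theta d=d.$$
Since the Gaussian law maximizes entropy for a given second moment,
$$\frac1mI(X;Y)=\frac{h(Y)-h(Z)}m\le\frac12\log\frac{\theta^2A+\theta d}{\theta d}=\frac12\log\frac Ad.$$
Apply the source coding theorem and let $d\uparrow D$. ∎
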